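# A SHARP MIXING THRESHOLD FOR CROSS-VALIDATED PREDICTION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prediction errors of a Markov process are martingale differences, and this is often taken to justify ordinary leave-one-out cross-validation. We determine how slowly a stationary process may mix before the justification fails for least squares splines with at most $n^{1-\alpha}$ equispaced knots, where $\alpha>0$ is small. We assume sub-Gaussian errors, regularity of the marginal density and the prediction function, and that the sample covers the estimation interval at a scale somewhat finer than the best knot spacing. Cross-validation is then asymptotically optimal if the $\beta$-mixing coefficients are $o(1/\log t)$. We construct a process that meets the other assumptions and has coefficients $O(1/\log t)$, but for which, along a sequence of sample sizes, the selected spline is worse than the best one by a power of $n$. For regressograms the corresponding threshold is $1/\log\log t$.

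**Keywords.** Cross-validation; splines; Markov chain; absolute regularity; optional stopping; counterexample.

## 1. INTRODUCTION

Leave-one-out cross-validation was designed for independent observations (Stone, 1974). Burman and Nolan (1992) argued that what it really needs is martingale structure in the errors. They considered a stationary Markov process

$$X_{i+1}=m(X_i)+\varepsilon_i,\qquad E(\varepsilon_i\mid X_1,\ldots,X_i)=0,\tag{1.1}$$

and proved that cross-validation selects an asymptotically optimal spline estimate of $m$. Their theorem also assumes summable $\varphi$-mixing coefficients and bounded conditional densities, neither of which appears in their heuristic argument. This paper asks how much of the work the martingale structure can do alone.

An informal calculation suggests the answer. Let $H$ be the hat matrix of a spline fit on $k$ cells, with diagonal entries $h_i$. Apart from bias, the cross-validated sum of squares is roughly

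$$\sum\varepsilon_i^2-\varepsilon'H\varepsilon+2\sum h_i\varepsilon_i^2 .\tag{1.2}$$

If the off-diagonal part of $\varepsilon'H\varepsilon$ is negligible, the last two terms add up to about $k\sigma^2$, the correct charge for the variance. But $H$ depends on the whole trajectory. A process can visit a cell repeatedly and then leave as soon as the errors observed there resemble a signal. Such a cell contributes order $\log n$ to $\varepsilon'H\varepsilon$, or order $\log\log n$ if the fit is piecewise constant.

To remain stationary, the process must make up the missing visits during rare, long episodes. Treating a fraction $\theta$ of the cells in this way therefore costs about $\theta$ in the mixing coefficient at long lags. Once $\theta\log n$ is large, the charge in (1.2) becomes a reward. We turn this calculation into a counterexample, and prove that under the same side conditions no process whose mixing coefficients are of smaller order can defeat cross-validation.

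Optimality of cross-validation for independent data was proved by Härdle and Marron (1985) and Li (1987), and for kernel estimates under strong mixing by Härdle and Vieu (1992). Bergmeir *et al.* (2018) advocate ordinary cross-validation for autoregressions with martingale errors. Lusompa (2025) shows that it is generally biased in finite samples, which does not settle its asymptotic behaviour. Under polynomial $\beta$-mixing, Baraud *et al.* (2001) give risk bounds for penalized least squares, and Chen and Christensen (2015) obtain optimal rates for splines with a nonrandom number of knots. Delattre and Gaïffas (2011) analyse Lepski's method without any mixing assumption.

The effect of optional stopping on a single fit is well known. The iterated logarithm for a sample mean goes back at least to Robbins (1952); see Shin *et al.* (2021) for risk bounds. Chen *et al.* (2026) show that the largest expected value of $\varepsilon'H\varepsilon$ is of order $\log n$ for one predictable regressor, and of order $n$ for two or more. Lemma 3.1 below is a version of the known logarithmic and iterated logarithmic lower bounds, with the leverages kept small. Our contribution is the exact mixing rate at which these effects can accumulate within one stationary process and overturn cross-validation.

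Section 2 states the results and Section 3 constructs the process. Section 4 collects technical lemmas, and the proofs are in Section 5.

## 2. THE MAIN RESULTS

Let $X_1,\ldots,X_{n+1}$ be observations from a real stationary Markov process satisfying (1.1). Write $F$ for the marginal distribution, $F_n$ for the empirical distribution of $X_1,\ldots,X_n$, and $I$ for the indicator of $[0,1]$. Put $\|u\|^2=\int u^2I\,dF$, and let $|J|$ be the Lebesgue measure of a set $J$. The mixing coefficients are

$$\beta(t)=\int\sup_A|P(X_{1+t}\in A\mid X_1=x)-F(A)|\,dF(x).$$

Fix an integer $v\ge0$. The *cells of mesh $k$* are the $k$ equal subintervals of $[0,1]$. Let $\mathcal S_k$ be the $(k+v)$-dimensional space of splines of degree $v$ on these cells; for $v=0$ these are step functions. Let $\hat m_k$ minimize $\sum_{i\le n}\{X_{i+1}-g(X_i)\}^2I(X_i)$ over $g\in\mathcal S_k$, and let $\hat m_{ki}$ minimize the same sum without its $i$th term. The cross-validatory choice $\hat k$ minimizes

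$$\widehat{\rm PE}_k=n^{-1}\sum_{i=1}^n\{X_{i+1}-\hat m_{ki}(X_i)\}^2I(X_i)$$

over $k\le K_n=\lfloor n^{1-\alpha}\rfloor$. Where a minimizer is not unique, any measurable choice is allowed. Define

$$L_n(k)=\|\hat m_k-m\|^2,\qquad \Delta_n(k)=n\widehat{\rm PE}_k-\sum_{i=1}^n\varepsilon_i^2I(X_i).$$

Thus $\Delta_n(k)<0$ means that cross-validation rates $\hat m_k$ above the true prediction function. Finally, put

$$\ell(t)=\log t\quad\text{if }v\ge1,\qquad \ell(t)=\log\log t\quad\text{if }v=0.$$

We use the following conditions, in which all constants are positive and finite.

(i) On $[0,1]$, $F$ has a density $f$ with $c_1\le f\le c_2$.

(ii) For $x\in[0,1]$ and real $\lambda$, $\sigma^2(x)=E(\varepsilon_1^2\mid X_1=x)\ge\sigma_0^2$ and $E(e^{\lambda\varepsilon_1}\mid X_1=x)\le e^{\sigma_1^2\lambda^2/2}$.

(iii) For some $p>0$ and all $k$,
$$\inf_{g\in\mathcal S_k}\sup_{[0,1]}|m-g|\le c_3k^{-p},\qquad \inf_{g\in\mathcal S_k}\|m-g\|\ge c_4k^{-p}.$$

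(iv) For some $\gamma>1/(2p+1)$, $\sup_J|F_n(J)/F(J)-1|\to^P0$, where $J$ ranges over the subintervals of $[0,1]$ with $|J|\ge n^{-\gamma}$.

Given (i), condition (iii) holds with $p=v+1$ whenever $m$ has $v+1$ continuous derivatives and $m^{(v+1)}\not\equiv0$. The upper bound is standard (de Boor, 1978), and the lower bound follows by taking $(v+1)$th differences within cells. The best $k$ is of order $n^{1/(2p+1)}$, so (iv) asks that the sample cover the interval at a somewhat finer scale than the best mesh. Throughout we take $0<\alpha<2p/(2p+1)$, so that the search extends beyond the best $k$.

**THEOREM 2.1.** *Let $v\ge0$, $p=v+1$ and $0<\alpha<2p/(2p+1)$. There is a bounded stationary Markov process with the following properties.*

*(a) On $[0,1]$ its marginal density equals $1/4$. From $x\in[0,1]$ it moves to $e^{x-1}+2$ or $e^{x-1}-2$ with equal probabilities.*

*(b) Conditions (i)–(iv) hold, the last for every $\gamma<1-\alpha$, and $\beta(t)=O\{1/\ell(t)\}$.*

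*(c) For some $c<\infty$, along a nonrandom sequence of sample sizes and with probability tending to one,*

$$\Delta_n(K_n)\le-K_n,\qquad L_n(\hat k)\ge c^{-1}n^{-\alpha},\qquad \min_{k\le K_n}L_n(k)\le cn^{-2p/(2p+1)}.$$

The mixing rate in this example cannot be improved.

**THEOREM 2.2.** *Suppose that (i)–(iii) hold, that $0<\alpha<2p/(2p+1)$, and that $\beta(t)=o\{1/\ell(t)\}$.*

*(a) Let $1/(2p+1)<\gamma_0<1-\alpha$. For some $c<\infty$, with probability tending to one, $\Delta_n(k)\ge k/c$ for all $n^{\gamma_0}\le k\le K_n$.*

*(b) If (iv) also holds, then*

$$\frac{L_n(\hat k)}{\min_{k\le K_n}L_n(k)}\to^P1.\tag{2.1}$$

**COROLLARY 2.3.** *If (i)–(iii) hold, $0<\alpha<2p/(2p+1)$, and $\beta(t)=O(t^{-a})$ for some $a>1/(2p)$, then (2.1) holds.*

**REMARKS**

1. Theorem 2.1 limits the principle proposed by Burman and Nolan (1992), but does not contradict their theorem. The example satisfies neither their mixing condition nor their condition on conditional densities.

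2. Theorem 2.2 and Corollary 2.3 need no conditional densities. For quadratic splines and $p=3$, the corollary asks only for $a>1/6$. On the other hand, (ii) and (iii) are stronger than the assumptions of Burman and Nolan on the errors and on $m$.

3. The failure in Theorem 2.1 is one of selection. The best spline attains the usual rate for independent data. By Lemma 5.2, cross-validation would even be optimal for this process if the search stopped at $n^{\gamma_0}$, for any $\gamma_0$ as in Theorem 2.2(a).

4. The sample sizes in Theorem 2.1(c) are sparse and extremely large. We make no claim about samples of moderate size.

## 3. THE EXAMPLE

### 3.1. *A stopped experiment*

From now on, "polynomial" means a polynomial of degree at most $v$. Let $e_1,e_2,\ldots$ be independent fair signs.

**LEMMA 3.1.** *For all large $N$ there are nonnegative integers $x_1,\ldots,x_N$, a stopping time $\tau\le N$, and an event, called success, which is determined by $e_1,\ldots,e_\tau$ and has probability at least $1/2$, such that the following hold for all choices of $\xi_i\in[x_i,x_i+1]$.*

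*(a) For every polynomial $u$ and every $i\le\tau$, $u(\xi_i)^2\le\frac1{12}\sum_{l\le\tau}u(\xi_l)^2$.*

*(b) On success, some polynomial $u$ satisfies $\sum_{i\le\tau}\{2u(\xi_i)e_i-u(\xi_i)^2\}\ge\ell(N)/8$.*

PROOF. Let $v\ge1$ and $b=\lfloor\frac12\log_2N\rfloor$. Use at most $v+2^b$ rounds, where round $t$ consists of $b$ observations at $\Lambda4^t$ and $\Lambda$ is a positive integer. Stop with success after the first round $t>v$ in which every sign is positive. If there is none, stop after the last round. Then $\tau\le N$ for large $N$, and success has probability $1-(1-2^{-b})^{2^b}>1/2$.

Suppose first that $\xi_i=x_i$. By replication, (a) holds with the constant $1/b$. On success in round $t$, the polynomial $u(x)=x/(\Lambda4^t)$ makes the sum in (b) at least

$$b\Big\{1-\sum_{l\ge1}(2\cdot4^{-l}+16^{-l})\Big\}=\frac{4b}{15}.$$

The best constant in (a) is the largest leverage of polynomial regression. It is scale invariant, and it is continuous at designs with at least $v+1$ distinct points. Only finitely many designs can occur. So for large $\Lambda$ the two bounds hold with $2/b$ and $b/4$ for all permitted $\xi_i$, which suffices.

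Now let $v=0$. Put $x_i=0$, $S_r=e_1+\cdots+e_r$ and $z=(\log\log N)^{1/2}$. Stop with success at the first power of two $r\in[N^{1/2},N]$ for which $S_r^2\ge rz^2/2$, and otherwise stop at $N$. By symmetry and the Berry–Esseen theorem, the conditional probability of this inequality given the first $r/2$ signs is at least

$$1-\Phi(z)-O(N^{-1/4})\ge(\log N)^{-2/3}.$$

The number of inspections is of order $\log N$, so the probability of success tends to one. Part (a) holds because $\tau\ge12$, and (b) holds with $u=S_\tau/\tau$. ∎

### 3.2. *The process*

**Levels.** The construction has levels $j=0,1,2,\ldots$. For $j\ge1$ choose a power of two $k_j$, and let $w_j$ be the largest power of two not exceeding $\alpha^2\ell(n_j)/12000$, where

$$n_j=\lceil k_j^{1/(1-\alpha)}\rceil.$$

Note that $K_{n_j}=k_j$. Put

$$N_j=\lfloor n_j^{\alpha^2/2}\rfloor,\qquad \kappa_j=k_j/w_j,\qquad \theta_j=(2v+1)/w_j.$$

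Let $M_j\le2n_j$ be the least multiple of $\kappa_j$ that is at least $n_j$. Let $s_j\ge2$ be a power of two exceeding $2\max x_i$, where the $x_i$ come from Lemma 3.1 with $N=N_j$. Set $\theta_0=1/2$ and $k_0=s_0=n_0=M_0=1$. Choose the $k_j$ recursively, so large that Lemma 3.1 applies and

$$\begin{gathered}\theta_j\le\theta_{j-1}/2,\qquad 8N_jk_j\le n_j,\qquad N_j\ge M_{j-1},\\ \kappa_j\ge\max(n_{j-1},k_{j-1}s_{j-1}),\qquad n_j^\alpha\ge2^jn_{j-1}.\end{gathered}\tag{3.1}$$

Group the cells of mesh $k_j$ into $\kappa_j$ consecutive blocks of $w_j$ cells. The first $2v+1$ cells of each block form a *gap*. Let $R_j$ be the union of the gaps, so that $|R_j|=\theta_j$. Divide each cell of $R_j$ into $s_j$ equal *slots* of level $j$. Level 0 has the single slot $R_0=[0,1]$.

The sets $T_j=R_j\setminus\bigcup_{l>j}R_l$ partition $[0,1]$ up to a null set. For $l>j$, the period $1/\kappa_l$ of $R_l$ divides the length of a slot of level $j$. Hence $T_j$ occupies the same fraction of every slot of level $j$, and this fraction is at least $1/2$.

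**Excursions.** An excursion is a finite sequence of steps. Each step consists of a slot followed by a fresh fair sign. We draw the type of the excursion at random, in such a way that

$$E(\text{number of steps that use }J)=|J\cap T_j|/2\quad\text{for each slot }J\text{ of each level }j.\tag{3.2}$$

The types are as follows.

* *Level 0*, with probability $|T_0|/2$. There is one step, which uses the slot $[0,1]$.

* *A trial of level $j\ge1$*, with probability $\kappa_j/n_j$. Choose a gap and a shift $\zeta\in\{0,\ldots,s_j/2-1\}$ uniformly. Run the experiment of Lemma 3.1 with $N=N_j$. Step $i\le\tau$ uses slot number $\zeta+x_i$, counted from zero, of the central cell of the gap.

  Trials contribute at most $2N_j/(n_js_j)\le1/(4k_js_j)$ to the left side of (3.2). They therefore leave a deficit $d(J)\ge0$, whose pattern is the same in every gap.

* *A sweep of level $j\ge1$*, with probability $M_j^{-1}\sum_Jd(J)\le\theta_j/n_j$, where the sum is over the slots of level $j$. There are $M_j$ steps, which pass through the gaps in cyclic order. Within a gap, the slot is drawn with probability proportional to $d(J)$. This supplies exactly the deficit.

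* *The empty excursion*, with the remaining probability.

By (3.2) the expected number of steps is $1/2$. So the nonempty types have total probability between $1/4$ and $1/2$.

**Coding.** The *label* of a step records its slot and the entire earlier history of its excursion, including the type and initial choices. It does not record the sign of the step itself. There are countably many labels. Let $\pi(z)$ be the probability that label $z$ occurs in an excursion. By (3.2), each $J\cap T_j$ can be partitioned into Borel sets $A_z$, one for each label that uses $J$, with $|A_z|=2\pi(z)$.

Put $m(x)=e^{x-1}$ on $[0,1]$. A *cycle* consists of a uniform draw from the *rest interval* $[4,5]$, followed by an independent excursion. A step with label $z$ and sign $e$ produces two consecutive values: a uniform draw $X$ from $A_z$, and then $m(X)+2e$.

The first value determines $z$. The second determines $e$ and $X$, and hence $z$, because $m$ is injective and the sets $m([0,1])\pm2$, $[0,1]$ and $[4,5]$ are disjoint. A succession of independent cycles is therefore a time-homogeneous Markov process. To complete its transition law, let every $x\in[0,1]$ move to $m(x)\pm2$, and send all other unused states to the rest interval.

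The mean length of a cycle is 2, so the stationary law $F$ is half the mean occupation measure of a cycle. It gives $A_z$ the mass $\pi(z)/2=|A_z|/4$, spread uniformly. Started from $F$, the process satisfies Theorem 2.1(a), and hence conditions (i)–(iii) with $p=v+1$.

## 4. PRELIMINARIES

The letter $c$ denotes a finite positive constant that may vary between occurrences. We abbreviate "with probability tending to one" to w.h.p. All $o_P$ and $O_P$ terms are uniform over the stated range of $k$.

Unless indicated otherwise, sums over $i$ run over the $i\le n$ with $X_i\in[0,1]$. For vectors indexed by these $i$, write $\langle a,b\rangle=\sum a_ib_i$ and $|a|_n^2=\langle a,a\rangle$. A function is identified with its vector of values at the $X_i$.

By equivalence of norms and a change of scale, every polynomial $u$ and interval $J$ satisfy

$$\sup_Ju^2\le\frac c{|J|}\int_Ju^2dx,\qquad \sup_J|u^{(l)}|\le\frac c{|J|^l}\sup_J|u|,\qquad \sup_{5J}|u|\le c\sup_J|u|,\tag{4.1}$$

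where $5J$ is the concentric interval five times as long. If each $g_i$ is a function of $X_1,\ldots,X_i$, then (ii) and successive conditioning give

$$E\exp\Big(\sum g_i\varepsilon_i-\tfrac12\sigma_1^2\sum g_i^2\Big)\le1.\tag{4.2}$$

We use the coupling lemma of Berbee (1979) in the following form. Suppose that blocks of observations are separated by time lags of at least $q$. Then, on an enlarged probability space, there are independent blocks with the same individual laws, each of which differs from its original with probability at most $\beta(q)$. This form uses the fact that, for a stationary Markov process, $\beta(q)$ is the coefficient of absolute regularity between past and future (Davydov, 1973).

Call a cell $C$ *$\delta$-regular* if

$$\Big|\int_Cu^2d(F_n-F)\Big|\le\delta\int_Cu^2dF\quad\text{for every polynomial }u.$$

Divide $C$ into $M$ equal subintervals. By (4.1) and (i), the oscillation of $u^2$ on each is at most $cM^{-1}\int_Cu^2dF/F(C)$. Consequently, for $\eta\le1$,

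$$|F_n(J)/F(J)-1|\le\eta\text{ on each subinterval }J\ \Longrightarrow\ C\text{ is }c(\eta+M^{-1})\text{-regular}.\tag{4.3}$$

**LEMMA 4.1.** *Assume (i) and $\beta(t)\ell(t)\to0$. There are $\delta_n\to0$ such that w.h.p., for every $k\le K_n$, at most $\delta_nk/\ell(n)$ cells of mesh $k$ fail to be $\delta_n$-regular.*

The next lemma limits the damage done by the exceptional cells. Define

$$G(C)=\sup_u\sum_{X_i\in C}\{2u(X_i)\varepsilon_i-u(X_i)^2\},$$

where the supremum is over polynomials.

**LEMMA 4.2.** *Assume (ii). W.h.p., for every $k\le n$ and every set $B$ of $b$ cells of mesh $k$,*

$$\sum_{C\in B}G(C)\le c\Big\{b\,\ell(n)+\log\binom kb+\log n\Big\}.$$

Let $\mathcal U_k\supset\mathcal S_k$ be the space of all piecewise polynomials of mesh $k$, with the norm $\|\cdot\|$. Put $\chi_i=1$ if the cell of $X_i$ contains at most $2c_2n/k$ of $X_1,\ldots,X_i$, and $\chi_i=0$ otherwise. Then $\chi_i=1$ for all observations in a $1$-regular cell. By (4.1), every $u\in\mathcal U_k$ satisfies

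$$\sup u^2\le ck\|u\|^2,\qquad \sum\chi_iu(X_i)^2\le cn\|u\|^2.\tag{4.4}$$

Set $Z(u)=n^{-1/2}\sum\chi_iu(X_i)\varepsilon_i$. For a subspace $\mathcal T\subset\mathcal U_k$ with orthonormal basis $\{\phi_l\}$, define

$$W_{\mathcal T}=\sum_l\phi_l^2,\qquad Q(\mathcal T)=\sum_lZ(\phi_l)^2,\qquad D(\mathcal T)=n^{-1}\sum\chi_iW_{\mathcal T}(X_i)\varepsilon_i^2.$$

All three are additive over orthogonal subspaces. Also, $W_{\mathcal T}(x)$ and $Q(\mathcal T)$ are the maxima of $u(x)^2$ and $Z(u)^2$ over the unit ball of $\mathcal T$. In particular $W_{\mathcal T}\le ck$. Write $D_k=D(\mathcal S_k)$.

**LEMMA 4.3.** *Assume (i) and (ii).*

*(a) For nonrandom $\mathcal T$ and $x>0$, $P\{Q(\mathcal T)>c(\dim\mathcal T+x)\}\le e^{-x}$.*

*(b) W.h.p., for all $k\le n$,*

$$|Q(\mathcal S_k)-D_k|\le ck^{1/2}\log n,\qquad \Big|D_k-n^{-1}\sum\chi_iW_{\mathcal S_k}(X_i)\sigma^2(X_i)\Big|\le kn^{-1/8}.$$

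Part (b) plays the role of Lemma 5.3 of Burman and Nolan (1992) and uses their martingale decomposition. The factors $\chi_i$ remove the need for bounded conditional densities. These three lemmas are proved last.

## 5. THE PROOFS

Fix $\gamma_0$ with $1/(2p+1)<\gamma_0<1-\alpha$. When (iv) is assumed, take $\gamma_0<\gamma$ as well. Put $\rho_n=n^{1/(2p+1)}$ and $\bar k=\lceil n^{\gamma_0}\rceil$.

Let $H$ be the orthogonal projection onto the value vectors of $\mathcal S_k$. Its diagonal entries are

$$h_i=\sup\{g(X_i)^2:\ g\in\mathcal S_k,\ |g|_n\le1\}.$$

Let $r_i=X_{i+1}-\hat m_k(X_i)$. If the $i$th response is replaced by $\hat m_{ki}(X_i)$, then $\hat m_{ki}$ becomes a least squares fit to the full sample. Hence $(1-h_i)\{X_{i+1}-\hat m_{ki}(X_i)\}=r_i$, even for a singular design. It follows that

$$n\widehat{\rm PE}_k\ge\sum(1+2h_i)r_i^2,\qquad n\widehat{\rm PE}_k=\sum\frac{r_i^2}{(1-h_i)^2}\ \text{ if }\max h_i<1.\tag{5.1}$$

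For nonrandom functions $u_k$, apply (4.2) with $g_i=\pm u_k(X_i)/\log n$. This shows that w.h.p.

$$|\langle u_k,\varepsilon\rangle|\le c(|u_k|_n^2/\log n+\log^2n)\quad\text{for all }k\le n.\tag{5.2}$$

By (iii), choose $g_k\in\mathcal S_k$ so that $d_k=m-g_k$ has $\sup|d_k|\le ck^{-p}$. Then $H(\varepsilon+d_k)=\hat m_k-g_k$ at the observations. For $\bar k\le k\le K_n$ we have $|d_k|_n^2\le c\rho_n=o(k)$, and so by (5.2)

$$|r|_n^2-|\varepsilon|_n^2=|d_k|_n^2+2\langle d_k,\varepsilon\rangle-|\hat m_k-g_k|_n^2=-|\hat m_k-g_k|_n^2+o_P(k).\tag{5.3}$$

Theorem 2.2 rests on the next three lemmas.

**LEMMA 5.1.** *Assume (i) and (ii), and let $K_n'\le K_n$ and $\delta_n\to0$. Suppose that w.h.p., for each $k\le K_n'$, the set $B$ of cells that are not $\delta_n$-regular has at most $\delta_nk/\ell(n)$ members. Let $\mathcal S^0$ consist of the splines in $\mathcal S_k$ that vanish on those cells, and put $\underline h_i=W_{\mathcal S^0}(X_i)/\{(1+\delta_n)n\}$. Then, for $k\le K_n'$:*

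*(a) w.h.p. $k/c\le D_k\le ck$;*

*(b) both $|H\varepsilon|_n^2$ and $Q(\mathcal S^0)$ equal $D_k+o_P(k+\rho_n)$;*

*(c) $\underline h_i\le\min(h_i,ck/n)$ and $\sum\underline h_i\varepsilon_i^2=D_k+o_P(k)$. If $B$ is empty, then $h_i=\{1+O(\delta_n)\}\underline h_i$.*

**LEMMA 5.2.** *Assume (i)–(iv). Let $m_k$ be the projection of $m$ on $\mathcal S_k$ in the norm $\|\cdot\|$, and put $V_k=D_k+n\|m-m_k\|^2$. For $k\le\bar k$, w.h.p. $V_k$ lies between two positive constant multiples of $k+nk^{-2p}$, and*

$$nL_n(k)=V_k\{1+o_P(1)\},\qquad \Delta_n(k)=V_k\{1+o_P(1)\}.$$

**LEMMA 5.3.** *Assume (i)–(iii) and $\beta(t)\ell(t)\to0$. W.h.p., $\Delta_n(k)\ge k/c$ and $nL_n(k)\ge k/c$ for all $\bar k\le k\le K_n$.*

PROOF OF THEOREM 2.2. Part (a) is contained in Lemma 5.3. For (b), Lemma 5.2 shows that $\Delta_n(k)$ and $nL_n(k)$ are $O_P(\rho_n)=o_P(\bar k)$ at $k=\lceil\rho_n\rceil$. By Lemma 5.3, w.h.p. both are therefore minimized in the range $k\le\bar k$. There they are uniformly equivalent, by Lemma 5.2. ∎

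PROOF OF LEMMA 5.1. Let $b$ be the size of $B$. Then $b\,\ell(n)$ and $\log\binom kb$ are $o_P(k)$, and $\mathcal S^0$ has codimension at most $(v+1)b$ in $\mathcal S_k$. If $u\in\mathcal U_k$ vanishes on the cells of $B$, then for large $n$

$$\langle u,\varepsilon\rangle=n^{1/2}Z(u),\qquad (1-\delta_n)n\|u\|^2\le|u|_n^2\le(1+\delta_n)n\|u\|^2.\tag{5.4}$$

By (4.4) and (5.4), $n^{-1}\sum\chi_iW_{\mathcal S_k}(X_i)$ lies between $(1-\delta_n)\dim\mathcal S^0$ and $ck$. Part (a) follows from Lemma 4.3(b) and (ii).

Let $\mathcal S^1$ be the sum of $\mathcal S_k$ and the piecewise polynomials supported on $B$. The orthogonal complement of $\mathcal S^0$ in $\mathcal S^1$ depends only on $(k,B)$ and has dimension at most $2(v+1)b$. Apply Lemma 4.3(a) to every possible pair $(k,B)$, with $x=\log\binom kb+3\log n$. A union bound gives $Q(\mathcal S^1)-Q(\mathcal S^0)=o_P(k+\rho_n)$. Since $Q(\mathcal S_k)$ lies between these two quantities, Lemma 4.3(b) shows that each is $D_k+o_P(k+\rho_n)$.

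Now $|H\varepsilon|_n^2=\sup_{g\in\mathcal S_k}(2\langle g,\varepsilon\rangle-|g|_n^2)$. A spline multiplied by the indicator of the regular cells belongs to $\mathcal S^1$. Hence (5.4) gives

$$\frac{Q(\mathcal S^0)}{1+\delta_n}\le|H\varepsilon|_n^2\le\frac{Q(\mathcal S^1)}{1-\delta_n}+\sum_{C\in B}G(C).$$

Lemma 4.2 completes the proof of (b).

The bounds on $\underline h_i$ and $h_i$ in (c) follow from (4.4), (5.4) and the formula for $h_i$. Finally, let $\mathcal T$ be the orthogonal complement of $\mathcal S^0$ in $\mathcal S_k$. By (4.4) and the Cauchy–Schwarz inequality,

$$D_k-D(\mathcal S^0)=D(\mathcal T)\le(ck\dim\mathcal T)^{1/2}\Big(n^{-1}\sum\varepsilon_i^4\Big)^{1/2}=o_P(k).$$

Since $\sum\underline h_i\varepsilon_i^2=D(\mathcal S^0)/(1+\delta_n)$, this proves (c). ∎

PROOF OF LEMMA 5.2. By (iv) and (4.3), there are $\delta_n\to0$ such that w.h.p. all cells of mesh at most $2\bar k$ are $\delta_n$-regular. So Lemma 5.1 applies with $B$ empty. Its part (a) and condition (iii) give the order of $V_k$. In particular $k+\rho_n=O_P(V_k)$.

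Given $k\le\bar k$, choose a multiple $k'$ of $k$ in $[\bar k,2\bar k]$. For $g\in\mathcal S_k$ write $m-g=d_{k'}+(g_{k'}-g)$. The first term is uniformly $o\{(\rho_n/n)^{1/2}\}$, and the second lies in $\mathcal U_{k'}$. Thus, uniformly in $g\in\mathcal S_k$,

$$|m-g|_n=\{1+o_P(1)\}n^{1/2}\|m-g\|+o_P(\rho_n^{1/2}).\tag{5.5}$$

Put $u=m-m_k$, so that $m-Hm=u-Hu$. Use (5.5) at $g=m_k$, and also minimize it over $g$. This shows that $|u|_n^2$ and $|u-Hu|_n^2$ both equal $n\|u\|^2+o_P(V_k)$. Hence $|Hu|_n^2=o_P(V_k)$, and

$$|\hat m_k-m|_n^2=|u-Hu|_n^2+|H\varepsilon|_n^2=V_k\{1+o_P(1)\}.$$

The assertion about $L_n(k)$ now follows from (5.5) with $g=\hat m_k$.

Next, by (5.2) and Lemma 5.1(b),

$$\begin{aligned}|r|_n^2-|\varepsilon|_n^2&=|u-Hu|_n^2+2\langle u,\varepsilon\rangle-2\langle Hu,H\varepsilon\rangle-|H\varepsilon|_n^2\\&=n\|u\|^2-D_k+o_P(V_k).\end{aligned}$$

Moreover $\max h_i=o_P(1)$ and $|r-\varepsilon|_n^2=|\hat m_k-m|_n^2=O_P(V_k)$. So Lemma 5.1(c) gives $\sum h_ir_i^2=D_k+o_P(V_k)$. Substitution in the identity in (5.1) yields $\Delta_n(k)=V_k+o_P(V_k)$. ∎

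PROOF OF LEMMA 5.3. By Lemma 4.1, Lemma 5.1 applies with $K_n'=K_n$. For $k\ge\bar k$ it gives

$$|\hat m_k-g_k|_n^2=|H(\varepsilon+d_k)|_n^2=D_k+o_P(k).$$

In particular $|r-\varepsilon|_n^2=O_P(k)$. Since $\underline h_i\le cn^{-\alpha}$, we obtain $\sum h_ir_i^2\ge\sum\underline h_ir_i^2=D_k+o_P(k)$. Now (5.1) and (5.3) give $\Delta_n(k)\ge D_k-o_P(k)$, which proves the first assertion.

Choose $g\in\mathcal S^0$ with $\|g\|=1$ and $Z(g)=Q(\mathcal S^0)^{1/2}$. The normal equations give $\langle g,\hat m_k-g_k\rangle=\langle g,\varepsilon+d_k\rangle$. Only regular cells contribute to either side, so the Cauchy–Schwarz inequality yields

$$(1+\delta_n)n^{1/2}\|\hat m_k-g_k\|\ge Q(\mathcal S^0)^{1/2}-2|d_k|_n=D_k^{1/2}-o_P(k^{1/2}).$$

Since $n\|d_k\|^2=o(k)$, the second assertion follows. ∎

For Theorem 2.1 we need to count visits made by the process of Section 3.

**LEMMA 5.4.** *Let $a>0$, $\lambda_n\ge n^{a-1}$, and let $\mathcal E_n$ be a set of excursion types. Suppose that no excursion of these types can put more than $n^{1-a}|J|$ points in an interval $J\subset[0,1]$ with $|J|\ge\lambda_n$. Let $\mu_n(J)\le|J|/2$ be the expected number of points that these types put in $J$ during one cycle. Then, uniformly over such $J$, they contribute $n\mu_n(J)/2+o_P(n|J|)$ of the points $X_1,\ldots,X_n$ in $J$.*

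PROOF. Fix a small $\eta>0$. W.h.p. the number of complete cycles lies between the two numbers $\lfloor(1\pm\eta)n/2\rfloor$. By stationarity, the incomplete cycles at the two ends contain $O_P(1)$ observations.

Consider intervals with endpoints in $n^{-1}\mathbb Z$ and length at least $\lambda_n/2$. The contributions of successive cycles to such an interval are independent, are bounded by $2n^{1-a}|J|$, and have mean $\mu_n(J)$. For either of the two numbers of cycles, Bernstein's inequality bounds the probability of a deviation exceeding $\eta n|J|$ by $2\exp(-\eta^2n^a/c)$. Take a union bound over the $O(n^2)$ intervals, approximate a general interval from inside and outside, and let $\eta\to0$. ∎

PROOF OF THEOREM 2.1. Part (a) and conditions (i)–(iii) were verified in Section 3. Five steps remain.

*Step 1: the mixing rate.* Start two copies of the process independently from $F$, and let $t_1,t_2$ be the times they take to reach the rest interval. Put $q=t^{1/8}$ and $N=\lceil t^{1/2}\rceil$. Give the two copies the same next $N$ nonempty excursions.

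For each copy, the total resting time before these excursions is a sum of $N$ independent geometric variables, and is independent of the excursions. Its law is unimodal, with largest mass $O(N^{-1/2})$. A shift by at most $q$ therefore changes this law by $O(qN^{-1/2})$ in total variation.

On $\{t_1,t_2\le q\}$ we can thus couple the resting times so that, except with probability $O(qN^{-1/2})$, both copies finish the $N$th excursion at the same time. They can then be made to agree forever. The finishing time has mean at most $q+cN$, so Markov's inequality and the coupling inequality give

$$\beta(t)\le2P(t_1>q)+ct^{-1/8}.$$

For large $t$, the event $t_1>q$ requires the initial state to belong to a level with $4n_j>q$. Level $j$ has stationary probability $|T_j|/2\le\theta_j$. The $\theta_j$ decrease geometrically, and $\theta_j\le c/\ell(n_j)$. Hence $P(t_1>q)\le c/\ell(q/4)\le c/\ell(t)$.

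*Step 2: condition (iv).* Let $0<\gamma<1-\alpha$ and $\gamma/(1-\alpha)<b<1$. Let $\mathcal E_n$ consist of level 0, the trials with $N_j\le n^\alpha$, and the sweeps with $n_j\le n^b$.

An interval $J$ meets at most $\kappa_j|J|+2$ gaps of level $j$, and a sweep puts $M_j/\kappa_j\le cn_j^\alpha\log n_j$ points in each gap. So an excursion in $\mathcal E_n$ puts at most $2n^b|J|+cn^\alpha\log n$ points in $J$. Lemma 5.4 therefore applies with $\lambda_n=n^{-\gamma}$ and a small $a$.

For large $n$, every level with $n_j>n^b$ has $\kappa_j\ge n^\gamma$. An interval with $|J|\ge n^{-\gamma}$ then meets at most $3\kappa_j|J|$ of its gaps, so that $|J\cap R_j|\le3\theta_j|J|$. All types of all other levels belong to $\mathcal E_n$. By (3.2), it follows that $\mu_n(J)=\{1/2+o(1)\}|J|$.

It remains to bound the contribution of types outside $\mathcal E_n$. Such trials have $n_j^\alpha>n^2$. Their total probability per cycle is at most $2n^{-2}$, so w.h.p. none occurs in the first $n$ cycles. The sweeps outside $\mathcal E_n$ in those cycles have an expected total of at most $n\sum_{n_j>n^b}\theta_j=o(n)$ steps, and each complete one puts a fraction at most $3|J|$ of its points in $J$. The incomplete cycles contribute $O_P(1)$ points. Thus $F_n(J)=\{1/4+o_P(1)\}|J|$ uniformly, which is (iv).

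Part (b) is now proved, and Lemma 5.2 gives the bound on $\min_kL_n(k)$ in (c). In the remaining steps, $n=n_j$, $K=K_n=k_j$ and $j\to\infty$.

*Step 3: the leverages at mesh $K$.* Let $\mathcal E_n$ now consist of all types of level less than $j$, together with the trial of level $j$. By (3.1), the probability that another type occurs in the first $n$ cycles is at most $\sum_{l\ge j}\theta_l+\sum_{l>j}2^{-l}\to0$. By stationarity, w.h.p. neither $X_1$ nor $X_n$ belongs to a level $l\ge j$. Lower levels put no points in $R_j$. So w.h.p. every observation in $R_j$ comes from a complete trial of level $j$.

Excursions in $\mathcal E_n$ have at most $N_j\le n^{\alpha/2}$ steps. Apply Lemma 5.4 with $a=\alpha/4$ and $\lambda_n=n^{3\alpha/4-1}$. Since $\kappa_l\ge n$ for $l>j$, the set $\bigcup_{l>j}R_l$ occupies a fraction $o(1)$ of each interval with $|J|\ge\lambda_n$. Uniformly over these intervals, therefore,

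$$F_n(J)\le|J|\ \text{ w.h.p.},\qquad F_n(J)=\{1/4+o_P(1)\}|J|\ \text{ if }J\cap R_j=\varnothing.\tag{5.6}$$

By (4.3), w.h.p. all cells of mesh $K$ outside $R_j$ are $\frac12$-regular. The observations in them have $h_i\le cK/n$, by (4.1). An observation in $R_j$ belongs to a trial that lies within a single cell, where every spline is a polynomial. Lemma 3.1(a), after an affine change of variable, gives $h_i\le1/12$ for such an observation. Hence $\max h_i\le1/12$ w.h.p.

*Step 4: the criterion at mesh $K$.* Call a gap *favourable* if exactly one of the first $n$ cycles runs a trial in it, this cycle is among the first $\lfloor n/3\rfloor$, and the trial succeeds. Each cycle selects a given gap with probability $1/n$. So for large $n$ a gap is favourable with probability at least

$$\lfloor n/3\rfloor(2n)^{-1}(1-1/n)^{n-1}\ge1/17.$$

Resampling one cycle changes the number of favourable gaps by at most 2, and changes it at all with probability at most $2\kappa_j/n$. The Efron–Stein inequality bounds the variance of this number by $4\kappa_j$. So w.h.p. there are at least $\kappa_j/20$ favourable gaps. Also, w.h.p. the first $\lfloor n/3\rfloor$ cycles are complete by time $n$.

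The $v+1$ B-splines that are nonzero on the central cell of a gap span the polynomials on that cell, and they vanish outside the gap. For each favourable gap, use them to extend twice the polynomial of Lemma 3.1(b). Let $g\in\mathcal S_K$ be the sum of these extensions. The errors are twice the signs, and each favourable gap contains only the points of its own trial. Since $\ell(N_j)/2\ge\alpha^2\ell(n)/5$ for large $j$, the choice of $w_j$ gives, w.h.p.,

$$|H\varepsilon|_n^2\ge2\langle g,\varepsilon\rangle-|g|_n^2\ge\frac{\kappa_j}{20}\cdot\frac{\ell(N_j)}2\ge\frac{\alpha^2\ell(n)}{100\,w_j}K\ge120K.$$

Put $y=\varepsilon+d_K$, so that $r=y-Hy$ and $|y_i|\le3$ for large $j$. Using $\sum h_i\le K+v$ and Step 3,

$$\sum h_ir_i^2\le2\sum h_iy_i^2+2(\max h_i)|Hy|_n^2\le18(K+v)+\tfrac16|Hy|_n^2.$$

We have $(1-h)^{-2}\le1+3h$ for $0\le h\le1/12$, and $|Hy|_n\ge|H\varepsilon|_n-o(K^{1/2})$. So (5.1) and (5.3) give

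$$\Delta_n(K)\le-\tfrac12|Hy|_n^2+54(K+v)+o_P(K)\le-6K+o_P(K).$$

This proves the first inequality in (c).

*Step 5: the loss of the selected spline.* W.h.p. $\Delta_n(\hat k)\le\Delta_n(K)\le-K$, whereas $\Delta_n(k)>0$ for all $k\le\bar k$ by Lemma 5.2. Hence $\hat k>\bar k$. By (5.1) and (5.3),

$$|\hat m_{\hat k}-g_{\hat k}|_n^2\ge K-o_P(K).$$

By (5.6), w.h.p. every cell of every mesh $k\le K$ holds at most $n/k$ observations. So (4.1) gives $|u|_n^2\le cn\|u\|^2$ for all $u\in\mathcal S_k$ and $k\le K$. Since $n\|d_{\hat k}\|^2\le c\rho_n=o(K)$, we conclude that $nL_n(\hat k)\ge K/c$ w.h.p. This completes the proof of Theorem 2.1. ∎

PROOF OF COROLLARY 2.3. It suffices to verify (iv), which we do by the usual blocking argument; compare Chen and Christensen (2015). Since $a>1/(2p)$, we can choose $\gamma$ and $b$ with $1/(2p+1)<\gamma<a/(1+a)$ and $1/(1+a)<b<1-\gamma$.

Cut the sample into blocks of length $q=\lceil n^b\rceil$. As $n\beta(q)/q\to0$, w.h.p. the odd blocks coincide with independent blocks, and so do the even ones. A block puts at most $q\le2n^{b+\gamma}|J|$ points in an interval with $|J|\ge n^{-\gamma}$, and its mean contribution is $qF(J)$. A final incomplete block is negligible. Bernstein's inequality now gives (iv), as in the proof of Lemma 5.4. ∎

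PROOF OF LEMMA 4.1. Let $q=\lceil n^{\alpha/4}\rceil$, and apply Berbee's lemma to each residue class of indices modulo $q$. This gives variables $X_i^*$ with law $F$, independent within each class, such that $P(X_i^*\ne X_i)\le\beta(q)$.

Each class puts an expected number at least $n^{\alpha/4}/c$ of starred points in any cell of mesh at most $n^{1-\alpha/2}$. By Bernstein's inequality and a union bound, w.h.p. all these counts have relative error at most $n^{-\alpha/16}$. Apply (4.3) with $M=\lfloor n^{\alpha/2}\rfloor$. It shows that every cell of mesh $k\le K_n$ is $cn^{-\alpha/16}$-regular for the starred sample.

Since $\ell(n)\le c\,\ell(q)$, we can choose $\eta_n\to0$ with $\beta(q)\ell(n)=o(\eta_n^2)$. By Markov's inequality, w.h.p. at most $\eta_n^2n/\ell(n)$ indices have $X_i^*\ne X_i$. For each such index, mark both points. For every $k$, at most $2\eta_nk/\ell(n)$ cells contain more than $\eta_nn/k$ marks. On any other cell $C$, the two empirical integrals of $u^2$ differ by at most

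$$(\eta_n/k)\sup_Cu^2\le c\eta_n\int_Cu^2dF.$$

Take $\delta_n=c(\eta_n+n^{-\alpha/16})$. ∎

PROOF OF LEMMA 4.2. We use a finite family of predictable approximations, a device from online learning (Ben-David *et al.*, 2009; Rakhlin *et al.*, 2015). A *rule* receives real numbers $x_1,x_2,\ldots$ and outputs numbers $g_i$, each a Borel function of $x_1,\ldots,x_i$.

*Claim.* For $v\ge1$ and large $n$ there is a family of at most $n^c$ rules with the following property. If $N\le n$ and a polynomial $u$ satisfies $|u(x_i)|\le n$ for all $i\le N$, then some rule has $|g_i-u(x_i)|\le n^{-2}$ for all $i\le N$.

The set $\{|u|\le n\}$ has at most $v$ components. Group the $x_i$ by component and take the convex hull of each group. Whenever the distance between two of these intervals is at most the larger of their lengths, replace them by their joint hull. This hull lies in $5J$, where $J$ is the longer of the two. After at most $v-1$ mergers we have at most $v$ intervals $J_a$ covering the $x_i$, and by (4.1),

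$$\sup_{J_a}|u|\le cn,\qquad \operatorname{dist}(J_a,J_{a'})>\max(|J_a|,|J_{a'}|)\quad(a\ne a').\tag{5.7}$$

Let $i_a$ be the first index with $x_i\in J_a$. Let $j_a$ be the first index with $x_i\in J_a$ and $|x_i-x_{i_a}|>n^{-4}|J_a|$, and put $j_a=\infty$ if there is none. Put $b_{a0}=u(x_{i_a})$.

If $x_i\in J_a$ and $i<j_a$, then (4.1) gives $|u(x_i)-b_{a0}|\le cn^{-3}$. If $x_i\in J_a$ and $i\ge j_a$, then Taylor's formula and (4.1) give

$$u(x_i)=\sum_{l=0}^vb_{al}t_i^l,\qquad t_i=\frac{x_i-x_{i_a}}{x_{j_a}-x_{i_a}},\qquad |t_i|\le n^4,\quad|b_{al}|\le cn.$$

Rounding the $b_{al}$ to multiples of $n^{-4v-3}$ adds an error of at most $cn^{-3}$.

A rule is specified by the indices $i_a,j_a$ and the rounded coefficients, so there are at most $n^c$ rules. At time $i$, the rule chooses, among the $a$ with $i_a\le i$, the one for which $x_{i_a}$ is nearest to $x_i$. It outputs the appropriate one of the two expressions above, or zero if this prescription is undefined. By (5.7), the correctly specified rule always chooses the interval that contains $x_i$. This proves the claim.

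Now rescale the errors so that $\sigma_1=1$, and work on the event $|\varepsilon|_n\le n$, which holds w.h.p. Feed the rules with the successive observations in a cell $C$. The polynomial $u$ that attains $G(C)$ is the least squares fit to the errors in $C$. So, with sums over that cell,

$$\sum u(X_i)^2=\sum u(X_i)\varepsilon_i=G(C)\le n^2.$$

For $v\ge1$, the rule given by the claim has $\sum(g_i\varepsilon_i-g_i^2/2)\ge G(C)/2-1$.

For $v=0$, use instead the $O(\log n)$ constant rules $0$ and $\pm2^l$ with $|l|\le1+\log_2n$. If $G(C)\ge1$, then $n^{-1/2}\le|u|\le n$. Some rule then lies between $u/2$ and $u$, and it makes the same sum at least $3G(C)/8$. If $G(C)<1$, use the rule $0$.

In both cases, a family of at most $e^{c\ell(n)}$ rules contains one with

$$\sum_{X_i\in C}(g_i\varepsilon_i-g_i^2/2)\ge G(C)/3-1.$$

Fix $k$, $B$ and one rule for each cell of $B$. By (4.2), the total of the left sides over $C\in B$ exceeds $x$ with probability at most $e^{-x}$. Take $x=cb\,\ell(n)+\log\binom kb+3\log n$ and sum over all choices. ∎

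PROOF OF LEMMA 4.3. By (4.2) and (4.4), $Ee^{Z(u)}\le e^{c\|u\|^2}$ for every $u\in\mathcal U_k$. The same bound holds for the partial sums of $Z(u)$. Part (a) follows from a union bound over a $\frac12$-net of the unit sphere of $\mathcal T$ with at most $5^{\dim\mathcal T}$ points.

For (b), let $\{\phi_l\}$ be an orthonormal basis of $\mathcal S_k$, and put

$$W(x,y)=\sum_l\phi_l(x)\phi_l(y),\qquad \Psi_i(x)=n^{-1/2}\sum_{j<i}\chi_j\varepsilon_jW(X_j,x).$$

Then

$$Q(\mathcal S_k)-D_k=2n^{-1/2}\sum\chi_i\Psi_i(X_i)\varepsilon_i.\tag{5.8}$$

Since $\|W(\cdot,x)\|^2=W(x,x)\le ck$, we have $Ee^{\lambda\Psi_i(x)}\le e^{ck\lambda^2}$ for fixed $i$ and $x$. On each cell $\Psi_i$ is a polynomial, so its supremum there is at most $c$ times its largest absolute value at $v+1$ equally spaced interior points. Hence, with probability at least $1-n^{-2}$,

$$\max_i\sup_x|\Psi_i(x)|\le c(k\log n)^{1/2}.$$

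In (5.8), replace $\Psi_i(X_i)$ by zero whenever its absolute value exceeds this bound. The resulting coefficient of $\varepsilon_i$ is a function of $X_1,\ldots,X_i$, and the squares of the coefficients sum to at most $ck\log n$. By (4.2), the modified sum is at most $ck^{1/2}\log n$ in absolute value with probability at least $1-n^{-2}$. A union bound over $k$ gives the first inequality.

The second difference in (b) is a martingale with increments $a_i\{\varepsilon_i^2-\sigma^2(X_i)\}$, where $0\le a_i\le ck/n$. By Burkholder's inequality (Hall and Heyde, 1980, Theorem 2.10), its fourth moment is at most $ck^4n^{-2}$. So it exceeds $kn^{-1/8}$ in absolute value with probability at most $cn^{-3/2}$. Summing over $k\le n$ completes the proof. ∎
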